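# How Much RoPE Is Left? Capacity Laws for Attention without Semantic Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary position embedding (RoPE) can reverse a query's preference between two keys when only their distance changes. Existing context-length bounds ask when a single preference must fail. We ask how many dimensions of a head remain usable before that point. Let the head have $h$ rotary planes and base $B$, and put $N=h/\ln B$. The usual estimate counts the planes that turn by at most a constant angle over the window. We prove that the true count is larger for large $N$, and that it obeys **two different laws**. The number of independent preferences that a head can hold without reversal is the dimension of the band that turns by at most $\Theta(N)$ radians. For windows of length between $N^3$ and $B$, the largest inner product that it can emulate has the dimension of the band that turns by at most $\Theta(\sqrt{N\ln N})$ radians. With $b$ bits of precision, the first cutoff becomes $\Theta(\min\{N,b\})$. The upper bounds allow arbitrary weights and need no Gaussian calibration. Explicit constructions match them up to a constant factor in the context length. On the Qwen3-8B frequency grid, at most 56 of 128 dimensions survive a 32k window.

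## 1 Introduction

Long-context language models must compare content in the same way at many distances. RoPE (Su et al., 2024) makes this difficult, because it rotates the coordinates in which the comparison takes place. Wu, Du and Peng (2026) study the resulting *semantic reversal* for arbitrary fixed queries and keys. Under a Gaussian calibration condition, they bound the context length at which one score margin can both keep its sign and distinguish adjacent positions.

A useful head holds many preferences at once, and each rotary plane contributes only a rank-one term to its matrix of complex coefficients. A bound for one margin does not see this constraint. It leaves open a question that matters at every context length: **how many dimensions of content can a head compare without semantic reversal?**

The literature suggests two answers. One keeps the planes that turn by a bounded angle over the window and regards the others as lost (Barbero et al., 2025; Chiang and Yogatama, 2025). The other comes from Wu et al., whose certified high-frequency band starts only at an angle of order $N$. Between these cutoffs lies a band of about $2N\ln N$ dimensions whose usefulness neither argument decides.

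We determine its usefulness for two natural tasks (§2). For storing independent preferences, almost all of the band is usable. For emulating an inner product, asymptotically half of it is usable. Using it requires precise coefficients, and we determine the required precision for the first task (§3). The upper bounds also give explicit ceilings for current frequency grids (§4).

## 2 Two Capacities of a RoPE Head: Preferences and Inner Products

### 2.1 Background

**Scores and margins.** A fully rotary head has frequencies $\omega_n=B^{-n/h}=e^{-n/N}$ for $0\le n<h$. Write $Q_n,K_n\in\mathbb C$ for the coordinates of a query $q$ and a key $k$ in plane $n$. After absorbing the attention scale, the score at relative distance $m$ is

$$
S_{q,k}(m)=q^\top e^{m\Omega}k=\operatorname{Re}\sum_n z_ne^{im\omega_n},\qquad z_n=Q_n\overline{K_n},
$$

where $\Omega$ is block diagonal and skew-symmetric with eigenvalues $\pm i\omega_n$. The margin between keys $k^+$ and $k^-$ is $D=S_{q,k^+-k^-}$. We call it *reversal-free* if $D(m)>0$ for every integer $0\le m<M$. This is the condition $p_{\rm rev}(D;M)=0$ of Wu et al., with ties counted as failures.

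**Angles and bands.** Plane $n$ turns by $\theta_n=M\omega_n$ radians over the window. The dimension of the band below angle $\theta$ is

$$
\Delta(\theta):=2\,\#\{n:\theta_n\le\theta\}.
$$

For $M/B\le\theta\le M$, it equals $2N\ln(\theta B/M)+O(1)$. Thus $N$ is the number of planes per factor $e$ in frequency. We assume $M\ge N\ge3$ throughout.

### 2.2 Formal Definitions of the Two Capacities

**Preference capacity (arbitrary queries and keys).** Let $\mathrm{VC}(M)$ be the largest $r$ for which there are key pairs $(k_j^+,k_j^-)$, $1\le j\le r$, with the following property. For every $\sigma\in\{\pm1\}^r$, some query makes all $r$ signed margins $\sigma_jD_j$ reversal-free. This is the Vapnik–Chervonenkis dimension of the head's stable preferences.

**Inner-product capacity (linear projections of content).** Fix $0<\gamma<1$. Let $\mathrm{IP}_\gamma(M)$ be the largest $r$ for which there are $W_Q,W_K\in\mathbb R^{2h\times r}$ such that, for all nonzero $x,y\in\mathbb R^r$,

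$$
\langle x,y\rangle\ge\gamma|x||y|
\quad\Longrightarrow\quad
x^\top W_Q^\top e^{m\Omega}W_K\,y>0\qquad(0\le m<M).
$$

Here $x$ is the content of the query and $y$ is the difference between the contents of two keys. The head must preserve every clear preference of a position-free $r$-dimensional head. Its scores may otherwise vary freely with distance.

Without rotation, both capacities equal $2h$.

## 3 A Theory of Reversal-Free Capacity: Two Cutoffs and the Cost of Precision

### 3.1 Independent Preferences Reach the Certified Band

A margin that is positive throughout the window has a positive average under any distribution of distances. A suitable distribution removes the fast planes exactly.

**Proposition 1 (Exact removal of fast planes).** *For any set $H$ of planes, put $L_H=\sum_{n\in H}\lceil\pi/\omega_n\rceil$. There is a probability vector $\mu$ on $\{0,\dots,L_H\}$ such that $\Pi=\sum_m\mu(m)e^{m\Omega}$ vanishes on every plane in $H$. If $L_H<M$, both capacities are at most $2(h-|H|)$. For $H=\{n:\theta_n>\theta\}$, we have $L_H<6NM/\theta$.*

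For preferences, this obstruction is the only one, up to a constant factor in the cutoff.

**Theorem 1 (Preference capacity).**
$$
\Delta(N/100)\le\mathrm{VC}(M)\le\Delta(6N).
$$

Proofs are in Appendix A. The construction spends only $\lceil N\rceil$ auxiliary planes. With their help, every slower plane carries two independent preferences, even if it completes many turns within the window.

Wu et al. certify a plane as high-frequency when $\theta_n\ge 2C_{\rm F}/((1-e^{-1/N})\varepsilon)$, for constants $C_{\rm F}$ and $\varepsilon$. This threshold has order $N$. They introduce it as a sufficient condition for moment estimates. Theorem 1 shows that the same scale is the true boundary for storing preferences.

### 3.2 Inner Products Obey a Square-Root Law

Put $\Lambda=N\ln N$, and give a plane of angle $\theta$ the weight

$$
\psi(\theta)=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{\ln\theta}{\ln\Lambda}\Big\}\Big\}.
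$$

**Theorem 2 (Inner-product capacity).** *For every $0<\gamma<1$ and $M\ge N^3$,*
$$
\mathrm{IP}_\gamma(M)=2\sum_n\psi(\theta_n)+O_\gamma(N).
$$
*In particular,*
$$
\mathrm{IP}_\gamma(M)=O_\gamma(N)+
\begin{cases}
\Delta\big(\sqrt{N\ln N}\big),& M\le B,\\[3pt]
N\ln^2(\Lambda B/M)/\ln\Lambda,& B\le M\le\Lambda B.
\end{cases}
$$

The proof is in Appendix B. For $N^3\le M\le B$, Theorems 1 and 2 give

$$
\begin{aligned}
\mathrm{VC}(M)&=\Delta(1)+2N\ln N+O(N),\\
\mathrm{IP}_\gamma(M)&=\Delta(1)+N\ln(N\ln N)+O_\gamma(N).
\end{aligned}
$$

In this range, multiplying $M$ by $e$ costs about $2N$ dimensions. An error of $O(N)$ therefore determines the supported context length up to a constant factor.

**Why the two laws differ.** Signs are unaffected if each key has its own positive gain $e^{s_jm/M}$. The construction for Theorem 1 uses this freedom by spreading the rates $s_j$ over the same scales as the angles. An inner product compares combinations of coordinates, so all coordinates must share one gain up to bounded factors.

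A determinant measures the cost of sharing. Suppose that $d$ dimensions with $\theta_n>1$ carry $r$ dimensions of content. The generator $M\Omega$ on these planes has determinant $\prod_n\theta_n^2$. Roughly speaking, in a suitable norm it has bounded size on the $r$ content directions and size $O(\Lambda)$ on the others. This forces

$$
(d-r)\ln\Lambda\ \ge\ 2\sum_n\ln\theta_n-O(\Lambda),
$$

which is the upper bound in Theorem 2. The proof must also control the shared gain, which is an arbitrary positive function of distance.

### 3.3 Precision Sets the Cutoff

The constructions rely on cancellation between large coefficients. For $b\ge1$, define $\mathrm{VC}_b(M)$ by strengthening the requirement on each signed margin to

$$
\sigma_jD_j(m)>2^{-b}\sum_n|z_n|,
$$

where $z_n$ are the coefficients of $D_j$. Equivalently, the preference survives every perturbation of its coefficients with relative error at most $2^{-b}$.

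**Theorem 3 (Preference capacity at finite precision).** *With $\beta=\min\{N,b\}$,*
$$
\Delta(\beta/1600)\le\mathrm{VC}_b(M)\le\Delta(13\beta).
$$

The customary constant-angle cutoff is thus correct at constant precision. The cutoff grows linearly with the number of bits until it saturates at order $N$.

## 4 Capacity Ceilings for Current Frequency Grids

Proposition 1 needs no activations and no calibration. The table applies it to the unscaled Qwen3-8B grid, with $B=10^6$ and $h=64$. The lower bounds use each plane with $\theta_n\le\pi/2$ separately (Appendix A.4).

| Window $M$ | Fastest planes removed | Bound on their $L_H$ | $\mathrm{VC}(M)$, out of 128 |
|---|---|---|---|
| 8,192 | 29 | 6,900 | 48 to 70 |
| 32,768 | 36 | 31,000 | 34 to 56 |
| 131,072 | 42 | 113,000 | 22 to 44 |

The same upper bounds hold for $\mathrm{IP}_\gamma(M)$.

**Stable preferences have a position-free description.** The matrix $\Pi$ depends only on the grid and the window. Every reversal-free preference of every head on that grid is reproduced by the position-free score $q^\top\Pi k$. At 32k, this score has rank at most 56.

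**Scope.** The separation between the cutoffs is asymptotic in $N$. For this grid $N\approx4.6$, and our unoptimized constants give no improvement over the lower bounds in the table. The results concern what one head can represent with no reversals. They do not describe what training finds.

## 5 Related Work

**Context bounds for RoPE.** Men et al. (2024) relate the base to the context length under a random model of queries and keys. Du et al. (2026) analyze token inversion through a normal approximation, and Liu (2026) derives bounds from the phase of the slowest plane. The closest work is Wu et al. (2026), whose definitions and frequency split we use. These results concern individual scores or margins. We know of no earlier matching bounds on the dimension of a reversal-free head.

**Unused dimensions.** Barbero et al. (2025) find that semantic attention concentrates in slow planes, and Franco et al. (2026) observe a similar allocation in a controlled model. Chiang and Yogatama (2025) hypothesize that planes rotating through a wide range of angles are useless for distant retrieval, and support this experimentally. Read as a claim about representation, their hypothesis holds above angle $6N$ in the sense of Proposition 1. It fails for $1\ll\theta_n\le N/100$ when enough precision is available.

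**Analytic tools.** Cancelling frequencies by positive averaging is a known idea. It underlies input shaping (Singer and Seering, 1990) and corresponds to the zero-gap bound of Kozma and Oravecz (2003). Proposition 1 adapts it to integer distances. Our constructions are matrix-valued relatives of superoscillations, whose amplitude cost is well known (Ferreira and Kempf, 2006). The upper bound in Theorem 2 uses the Hankel rank bound of realization theory (Ho and Kalman, 1966), the Markov inequalities, and Hadamard's determinant inequality.

## 6 Conclusion

The usable dimension of a RoPE head depends on what the head must preserve. Independent preferences survive up to an angle of order $N$. Inner products behave as though the cutoff were $\sqrt{N\ln N}$ in windows up to the base, and constant precision restores the familiar count of slow planes. Two questions remain open here: the capacities when a positive fraction of distances may be reversed, and the sharp finite-precision law for inner products.

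---

## Appendix A: Proofs for Preference Capacity

We write $k_j$ for the difference $k_j^+-k_j^-$.

### A.1 Proof of Proposition 1

Fix $0<\omega\le1$ and put $\ell=\lceil\pi/\omega\rceil$. Since $(\ell-1)\omega<\pi\le\ell\omega$, the number $-1$ is a nonnegative combination of $e^{i(\ell-1)\omega}$ and $e^{i\ell\omega}$. Hence some probability vector on $\{0,\ell-1,\ell\}$ annihilates $e^{im\omega}$. Convolving these vectors over $n\in H$ gives $\mu$.

For $H=\{n:\theta_n>\theta\}$, summing a geometric series gives

$$
L_H\le(\pi+1)\sum_{n\in H}\frac1{\omega_n}\le(\pi+1)(N+1)\frac M\theta<\frac{6NM}\theta .
$$

Now suppose $L_H<M$. If queries $q_\sigma$ realize all sign patterns on $k_1,\dots,k_r$, averaging gives $\sigma_jq_\sigma^\top\Pi k_j>0$ for all $\sigma$ and $j$. The vectors $\Pi k_j$ are then linearly independent, since a dependence would be contradicted by taking $\sigma$ to match the signs of its coefficients. For inner products, averaging with $x=y$ shows that $W_Q^\top\Pi W_K$ is invertible. In both cases $r\le\operatorname{rank}\Pi\le2(h-|H|)$. ∎

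### A.2 Synthesizing a Diagonal Score Matrix

Both lower bounds come from one residue calculation.

**Lemma A.1.** *Let $J$ be a set of planes and let $s_1,\dots,s_r$ be distinct reals. Put*
$$
P(z)=\prod_{n\in J}(z^2+\theta_n^2),\qquad Y(z)=\prod_j(z-s_j),\qquad a_j=\frac{P(s_j)}{Y'(s_j)}.
$$
*Let $R$ be at least twice every $|s_j|$ and every $\theta_n$ with $n\in J$. There are queries $q_j$ and keys $k_l$, supported on $J$, such that for $0\le m\le M$,*
$$
S_{q_j,k_l}(m)=\delta_{jl}e^{s_jm/M}+E_{jl}(m),\qquad
|E_{jl}(m)|\le\frac{4e^R}{R}\,|a_j|\max_{|z|=R}\Big|\frac{Y(z)}{P(z)}\Big|.
$$

*Proof.* For $n\in J$, define the coordinates of $q_j$ and $k_l$ by

$$
Q_{j,n}=-\frac{2a_jY(i\theta_n)}{P'(i\theta_n)(i\theta_n-s_j)},\qquad
\overline{K_{l,n}}=\frac1{i\theta_n-s_l}.\tag{1}
$$

Put $t=m/M$ and consider

$$
f(z)=\frac{a_jY(z)e^{zt}}{(z-s_j)(z-s_l)P(z)}.
$$

Its residues at $\pm i\theta_n$ are conjugate, and over all $n\in J$ they sum to $-S_{q_j,k_l}(m)$. It has one further pole exactly when $j=l$, with residue $e^{s_jt}$. Hence $E_{jl}(m)=-\frac1{2\pi i}\oint_{|z|=R}f(z)\,dz$. On the circle, $|z-s_j||z-s_l|\ge R^2/4$, which gives the bound. ∎

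### A.3 Matching the Rates to the Angles

Fix a positive integer $g$ with $\nu=N/g\ge3$, and a residue class of planes modulo $g$. The angles in this class form a geometric progression with ratio $e^{1/\nu}$.

**Lemma A.2.** *Let $I$ be a nonempty set of planes in the class with $\theta_n\le\nu/100$. There is a set $I'$ of $\lceil\nu\rceil$ planes in the class with $\nu/100<\theta_n\le\nu/25$. On $J=I\cup I'$ there are $2|I|$ keys $k_l$ and queries $q_\sigma$, one for each sign pattern, such that*
$$
\sigma_lS_{q_\sigma,k_l}(m)\ge\tfrac12e^{-\nu/100}\qquad(0\le m\le M).
$$
*The coefficients of each of these scores satisfy $\sum_n|z_n|\le2|J|^2e^{7\nu}$.*

*Proof.* We apply Lemma A.1, bound the error, and then bound the coefficients.

The progression covers the interval $(\nu/100,\nu/25]$ because $I\ne\emptyset$ and $M\ge\nu$. Since $\nu\ln4\ge\nu+1$, this interval contains at least $\lceil\nu\rceil$ terms, so $I'$ exists. Take $R=\nu$, and take the rates $s_j$ to be the numbers $\pm\theta_n$ with $n\in I$. Set

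$$
\Theta=\prod_{u\ge1}\coth(u/\nu)\le\exp\Big(\nu\int_0^\infty\ln\coth t\,dt\Big)=e^{\pi^2\nu/8}.
$$

For distinct positive $\theta,\theta'$ we have $(\theta^2+\theta'^2)/|\theta^2-\theta'^2|=\coth|\ln(\theta/\theta')|$. Consequently,

$$
|a_j|\le|s_j|\,\Theta^2\prod_{n\in I'}2\theta_n^2,\qquad
\max_{|z|=\nu}\Big|\frac YP\Big|\le\prod_{n\in I}\frac{\nu^2+\theta_n^2}{\nu^2-\theta_n^2}\prod_{n\in I'}\frac1{\nu^2-\theta_n^2}\le\Theta\Big(\frac2{\nu^2}\Big)^{|I'|}.\tag{2}
$$

Also $\sum_j|s_j|\le2(\nu+1)\nu/100$. Therefore

$$
\sum_j|E_{jl}(m)|\le0.08(\nu+1)\,e^\nu\,\Theta^3\Big(\frac4{625}\Big)^{\nu}\le0.08(\nu+1)e^{-0.35\nu}\le\tfrac12e^{-\nu/100}.
$$

Since $e^{s_lm/M}\ge e^{-\nu/100}$, the queries $q_\sigma=\sum_j\sigma_jq_j$ have the required scores.

For $n\in J$, the same hyperbolic identity gives $|P'(i\theta_n)|\ge\Theta^{-2}P(\theta_n)/\theta_n$. Moreover,

$$
|Y(i\theta_n)|\le P(\theta_n)\Big/\prod_{u\in I'}\theta_u^2,\qquad |i\theta_n-s_j|\,|i\theta_n-s_l|\ge|s_j|\,\theta_n .
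$$

Combining these with (1) and (2) yields $|Q_{j,n}\overline{K_{l,n}}|\le2\Theta^42^{|I'|}\le e^{7\nu}$. Summing over $j$ and $n$ completes the proof. ∎

### A.4 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* The upper bound is Proposition 1 with $\theta=6N$. The lower bound is Lemma A.2 with $g=1$ and $I=\{n:\theta_n\le N/100\}$, and it is trivial if this set is empty. ∎

**A single slow plane.** Take the two coordinate vectors of plane $n$ as keys. Take $(\sigma_1,\sigma_2)$ as the query, rotated so that the relative rotation vanishes at the middle of the window. Each signed margin is at least $\sqrt2\cos(\pi/4+(M-1)\omega_n/2)$ when $\theta_n\le\pi/2$, and it has $|z_n|=\sqrt2$. Constructions on disjoint sets of planes can be combined by adding their queries. Hence $\mathrm{VC}(M)\ge\Delta(\pi/2)$, and $\mathrm{VC}_b(M)\ge\Delta(1/4)$ for all $b\ge1$.

*Proof of Theorem 3.* For the upper bound, put $p=\lceil b\rceil$ and $\ell=\lceil M/p\rceil$. Let $\mu$ be the $p$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}$. It is supported in the window, and

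$$
\Big|\sum_m\mu(m)e^{im\omega_n}\Big|\le\Big(\frac{\pi p}{\theta_n}\Big)^p\le2^{-b}\qquad\text{when }\theta_n>13b .
$$

After averaging a margin, these planes contribute at most $2^{-b}\sum_n|z_n|$ in absolute value. The other planes therefore give the correct sign by themselves. The independence argument of A.1 yields $\mathrm{VC}_b(M)\le\Delta(13b)$. Theorem 1 also gives $\mathrm{VC}_b(M)\le\Delta(6N)$.

For the lower bound, slow planes suffice when $\beta\le400$. Otherwise take $g=\lceil15N/\beta\rceil$, so that $\beta/16\le\nu\le\beta/15$. Use the planes with $\theta_n\le1/4$ separately. In each residue class, apply Lemma A.2 to the planes with $1/4<\theta_n\le\nu/100$, if there are any. Then $|J|\le1+\nu\ln(4\nu/25)\le\nu^2$, so every signed margin divided by $\sum_n|z_n|$ is at least

$$
\frac{e^{-7.01\nu}}{4\nu^4}>e^{-10\nu}>2^{-b}.
$$

Combining these constructions gives $\Delta(\nu/100)\ge\Delta(\beta/1600)$ preferences. ∎

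## Appendix B: Proof of Theorem 2

Implied constants in this appendix depend only on $\gamma$. Matrix norms without a subscript are Euclidean operator norms.

### B.1 The Lower Bound

Put $\eta=\gamma/8$ and $J=\{n:1<\theta_n\le N\}$, and let $d=2|J|\le4\Lambda$. For $1\le r\le d$, apply Lemma A.1 with $R=2\Lambda$ and $Y(z)=2^{1-r}\eta^rT_r(z/\eta)$, where $T_r$ is the Chebyshev polynomial. Its roots satisfy $|s_j|\le\eta$ and $|Y'(s_j)|\ge r(\eta/2)^{r-1}$. Also $P(s_j)\le\prod_{n\in J}2\theta_n^2$. On $|z|=R$, we have $|Y|\le(2R)^r$ and $|P|\ge(R^2/2)^{d/2}$. Therefore

$$
\|E(m)\|\le r\max_{j,l}|E_{jl}(m)|\le e^{O(\Lambda)}\Lambda^{r-d}\prod_{n\in J}\theta_n^2
=e^{O(\Lambda)}\Lambda^{\,r-2\sum_{n\in J}\psi(\theta_n)}.
$$

Since $\Lambda^N\ge e^\Lambda$, this is at most $\eta$ for $r=\lfloor2\sum_{n\in J}\psi(\theta_n)-CN\rfloor$ with $C=C(\gamma)$ large enough. If this $r$ is not positive, leave $J$ unused.

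Take the $q_j$ and $k_l$ as the columns of $W_Q$ and $W_K$. Append identity projections onto the planes with $\theta_n\le\eta$. Then

$$
\|W_Q^\top e^{m\Omega}W_K-I\|\le e^\eta-1+\eta<\gamma
$$

throughout the window, so every clear preference is reversal-free.

It remains to count the weight left out. There are $O(N)$ planes with $\eta<\theta_n\le1$. The planes with $N<\theta_n\le\Lambda$ have total weight at most $(N\ln\ln N+1)\ln\ln N/\ln\Lambda=O(N)$. This proves the lower bound.

### B.2 Reduction to the Intermediate Band

We now prove the upper bound. We first reduce to the planes between the two obvious cutoffs. We then control the shared gain (B.3), bound derivatives (B.4), and compare two estimates of a determinant (B.5).

Put $c=(1-\gamma)/2$. Let $\mathcal K$ consist of the nonzero square matrices $F$ such that

$$
v^\top Fv\ge c\|F\|\,|v|^2\qquad\text{for all }v.
$$

This class is closed under positive linear combinations and under compression to a nonzero subspace.

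Suppose that $W_Q,W_K$ attain $\mathrm{IP}_\gamma(M)\ge1$. Each matrix $F=W_Q^\top e^{m\Omega}W_K$ with $0\le m<M$ belongs to $\mathcal K$. Indeed, for unit vectors $u,v,w$, the angle between $v\pm\sqrt c\,w$ and $v\mp\sqrt c\,u$ is at most $2\arcsin\sqrt c$, whose cosine is $\gamma$. Adding the two resulting inequalities gives $v^\top Fv>c\,w^\top Fu$. Now maximize over $u$ and $w$.

Apply Proposition 1 with $\theta=12N$ and replace $W_K$ by $\Pi W_K$. The averaged matrices lie in $\mathcal K$ for $0\le m<L:=\lceil M/2\rceil$. Next compress them to the subspace of vectors $y$ for which $W_Ky$ vanishes on every plane with $\theta_n\le1$. Its dimension $r$ satisfies $r\ge\mathrm{IP}_\gamma(M)-\Delta(1)$, and we may assume $r\ge1$. With

$$
J=\{n:1<\theta_n\le12N\},\qquad d=2|J|=O(\Lambda),
$$

and $\Omega_J$ the restriction of $\Omega$ to these planes, we obtain $U,V\in\mathbb R^{d\times r}$ such that

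$$
F(m):=U^\top e^{m\Omega_J}V\in\mathcal K\qquad(0\le m<L).
$$

Matrices in $\mathcal K$ are invertible, so $r\le d$. Since $\Lambda/\ln\Lambda\le N$, it suffices to prove

$$
r\ln\Lambda\le2\sum_{n\in J}\ln(\Lambda/\theta_n)+O(\Lambda).\tag{3}
$$

For bounded $N$, all terms are bounded and (3) is trivial. We may therefore take $N$ large, and in particular $12N\le\Lambda$. The angles are geometrically spaced, so

$$
2\sum_{n\in J}\ln(\Lambda/\theta_n)\ge\frac{|J|(|J|-1)}N=\frac{d^2}{4N}-O(\ln N).
$$

The left side is also nonnegative. As $\ln\Lambda\le2\ln N$, inequality (3) holds whenever $r\le\max\{N,d^2/(8\Lambda)\}$. In the remaining case, put $p=\lfloor d/r\rfloor+1\le2d/r$. Then

$$
p\ge2,\qquad pr>d,\qquad p=O(\ln N),\qquad dp\le16\Lambda.\tag{4}
$$

### B.3 Controlling the Shared Gain

Write $\lambda(m)=\|F(m)\|$ and $K=p^2/c$. The small dimension $d$ prevents this gain from being too irregular.

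**Lemma B.1.** *Let $a_j,a_j'$ be integers and $\alpha_j,\alpha_j'$ positive reals, for $1\le j\le p$. Suppose that all $a_j+a_l'$ lie in $[0,L)$ and that $\alpha_j\alpha_j'\lambda(a_j+a_j')=1$. Then*
$$
\sum_{j\ne l}\alpha_j\alpha_l'\,\lambda(a_j+a_l')\ge c.
$$

*Proof.* The block matrix $[\alpha_j\alpha_l'F(a_j+a_l')]_{j,l}$ has size $pr>d$ and factors through $\mathbb R^d$. It therefore has a unit null vector. In the quadratic form at this vector, the diagonal blocks contribute at least $c$. The other blocks contribute at least minus the displayed sum. ∎

**Lemma B.2.** *If $T\ge1$ is an integer with $16pT\le L$, there are an integer $m_0\in[T,L-T)$ and a real $s$ such that*
$$
\lambda(m_0+u)\le K\lambda(m_0)e^{su}\qquad\text{for all integers }|u|\le T.
$$

*Proof.* We show that otherwise $\varphi=\ln\lambda$ touches a strongly convex majorant at many points, contradicting Lemma B.1.

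Put $\kappa=\ln K$ and suppose the claim fails. Then, for every integer $m\in[T,L-T)$ and every line $\ell$ through $(m,\varphi(m))$, some integer $m'$ with $|m'-m|\le T$ satisfies $\varphi(m')>\ell(m')+\kappa$.

Let $n_k=4Tk$ and $I_k=[n_k,n_{k+1}]\cap\mathbb Z$ for $1\le k\le4p-2$. Let $\ell_k$ be a supporting line, at the midpoint of $I_k$, of the least concave majorant of $\varphi|_{I_k}$. Then $\ell_k\ge\varphi$ on $I_k$, with equality at points $m_k^-\le n_k+2T\le m_k^+$.

Apply our assumption to $\ell_k$ at $m_k^+$. The resulting $m'$ cannot lie in $I_k$, so it lies in $(n_{k+1},n_{k+1}+T]$, and $m_k^+>n_{k+1}-T$. For $k\le4p-3$ it follows that $(\ell_{k+1}-\ell_k)(m')>\kappa$. Symmetrically, $m_{k+1}^-<n_{k+1}+T$, and $\ell_{k+1}-\ell_k<-\kappa$ at some point of $[n_{k+1}-T,n_{k+1})$. Thus $\ell_{k+1}-\ell_k$ has slope greater than $\kappa/T$ and has a zero $z_k$ within $T$ of $n_{k+1}$.

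The convex function $g=\max_k\ell_k$ therefore equals $\ell_k$ on $[z_{k-1},z_k]$, where $z_0=-\infty$ and $z_{4p-2}=\infty$. It majorizes $\varphi$ on $\bigcup_kI_k$. Since $m_k^+\le m_{k+1}^-$, either $m_k^+\le z_k$ or $m_{k+1}^-\ge z_k$. Hence $g=\varphi$ at one of these two integers, which lies within $T$ of $n_{k+1}$.

Take one such contact point for each odd $k\le4p-3$. Among these $2p-1$ integers, choose $t_1,\dots,t_p$ of equal parity. Between any two of them lies a corner of $g$ at distance at least $2T$ from both, where the slope increases by more than $\kappa/T$. Consequently, for $j\ne l$,

$$
\varphi\Big(\frac{t_j+t_l}2\Big)\le g\Big(\frac{t_j+t_l}2\Big)<\frac{\varphi(t_j)+\varphi(t_l)}2-\kappa .
$$

Apply Lemma B.1 with $a_j=\lfloor t_j/2\rfloor$, $a_j'=\lceil t_j/2\rceil$ and $\alpha_j=\alpha_j'=\lambda(t_j)^{-1/2}$. Its sum is less than $p^2/K=c$, a contradiction. ∎

Set $\tau=\lfloor M/(96p)\rfloor$, which is at least $M/(200p)$ for large $N$. Apply Lemma B.2 with $T=3\tau$ and define

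$$
\widetilde F(u)=e^{-su}F(m_0+u)/\lambda(m_0).
$$

Then

$$
\|\widetilde F(u)\|\le K\quad(|u|\le3\tau),\qquad
\frac1\tau\sum_{|u|<\tau}\|\widetilde F(u)\|\ge\frac1K.\tag{5}
$$

To see the second inequality, take any $u_1,\dots,u_p\in\{0,\dots,\tau-1\}$. Apply Lemma B.1 with

$$
a_j=m_0+u_j,\qquad a_j'=-u_j,\qquad \alpha_j=e^{-su_j}/\lambda(m_0),\qquad \alpha_j'=e^{su_j}.
$$

It gives $\sum_{j\ne l}\|\widetilde F(u_j-u_l)\|\ge c$. Average over independent uniform $u_j$. Each value of $u_j-u_l$ has probability at most $1/\tau$, which proves the claim.

### B.4 A Derivative Bound for Sampled Exponential Sums

We use two classical inequalities of A. A. Markov and V. A. Markov (see Natanson, 1964). If a real polynomial $f$ of degree at most $R$ satisfies $|f|\le H$ on $[-1,1]$, then $|f'|\le R^2H$ on $[-1,1]$, and $|f^{(k)}(0)|\le R^kH$ for every $k\ge0$.

**Lemma B.3.** *Let $f(t)=\sum_{j=1}^dc_je^{\zeta_jt}$ be real for real $t$. Let $\rho$ be an integer with $\rho\ge d$ and $\rho\ge\max_j|\zeta_j|$. Put $R=20\rho$, and let $\tau\ge R^2$ be an integer. If $|f(u/\tau)|\le1$ for all integers $|u|\le\tau$, then $|f^{(k)}(0)|\le4R^k$ for all $k\ge0$.*

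*Proof.* Write $f_k=f^{(k)}(0)$. Let $H$ be the maximum modulus on $[-1,1]$ of the Taylor polynomial of degree $R$. Then $|f_k|\le R^kH$ for $k\le R$. In particular, $a:=\max_{k<d}|f_k|\rho^{-k}\le20^\rho H$.

The series $\sum_kf_kz^k$ is a rational function with denominator $\prod_j(1-\zeta_jz)$. Its numerator is the truncation below degree $d$ of $\prod_j(1-\zeta_jz)\sum_{k<d}f_kz^k$. On $|z|=1/(2\rho)$, the numerator has modulus at most $2a(3/2)^d$ and the denominator at least $2^{-d}$. Cauchy's estimate gives, for $k>R$,

$$
|f_k|\le2\cdot60^{\rho}(2\rho)^kH\le2(R/8)^kH,
$$

where we used $60^{1/20}<5/4$. The Taylor remainder on $[-1,1]$ is thus at most $2H\sum_{k>R}(e/8)^k\le H/4$.

Every point of $[-1,1]$ is within $1/(2\tau)$ of a sample point. The bound on the derivative of the Taylor polynomial gives $H\le1+H/4+H/2$. Hence $H\le4$, and the claim follows for all $k$. ∎

By (4) and $M\ge N^3$, we have $\tau\ge N^3/O(\ln N)$. For large $N$, Lemma B.3 therefore applies with any admissible $\rho=O(\Lambda)$.

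### B.5 The Determinant Inequality

We first show that $|s|\tau=O(\Lambda)$. Suppose $s\ge0$, the other case being symmetric. Fix a unit vector $v$, extend $F$ to real arguments by its formula, and put

$$
f(t)=v^\top F\big(m_0+\tau(t-2)\big)v\big/\lambda(m_0).
$$

The exponents of $f$ have modulus at most $12N$. By Lemma B.2, $|f|\le Ke^{-s\tau}$ at the sample points of Lemma B.3, whereas $f(2)\ge c$. Lemma B.3 and the Taylor series of $f$ give $c\le4Ke^{-s\tau}e^{O(\Lambda)}$, as required.

The normal matrix $A=\tau(\Omega_J-sI)$ thus has norm $O(\Lambda)$. Choose an integer $\rho=O(\Lambda)$ with $\rho\ge\max\{d,\Lambda,\|A\|\}$, and put $R=20\rho$. With $\widetilde V=e^{m_0\Omega_J}V/\lambda(m_0)$, we have $\widetilde F(u)=U^\top e^{uA/\tau}\widetilde V$. Define

$$
Z=\tau(e^{A/\tau}-I),\qquad G=\frac1\tau\sum_{u=-\tau}^{\tau-1}e^{uA/\tau}\widetilde V,
$$

so that $ZG=(e^A-e^{-A})\widetilde V$. For a small $\epsilon>0$, equip $\mathbb R^d$ with the inner-product norm

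$$
\|v\|_*^2=\sum_{k\ge0}(2R)^{-2k}|U^\top A^kv|^2+\epsilon|v|^2.
$$

Shifting the sum shows that $\|A\|_*\le2R$. Hence $\|Z\|_*\le\tau(e^{2R/\tau}-1)\le4R$.

The map $Z$ is much smaller on the range of $G$. Let $\xi,\xi'\in\mathbb R^r$ be unit vectors. By (5) and the definition of $\mathcal K$,

$$
\|G\xi\|_*\ge\xi^\top U^\top G\xi=\frac1\tau\sum_{u=-\tau}^{\tau-1}\xi^\top\widetilde F(u)\xi\ge\frac cK .
$$

In particular, $G$ has rank $r$. At $t=u/\tau$ with $|u|\le\tau$, the function $t\mapsto\xi'^\top U^\top e^{tA}ZG\xi$ equals $\xi'^\top\big(\widetilde F(u+\tau)-\widetilde F(u-\tau)\big)\xi$. Its modulus there is at most $2K$, so Lemma B.3 gives $|U^\top A^kZG\xi|\le8KR^k$ for all $k$. For small enough $\epsilon$, it follows that $\|ZG\xi\|_*\le10K$ for every unit $\xi$.

Choose a $*$-orthonormal basis whose first $r$ vectors span the range of $G$. Hadamard's inequality gives

$$
|\det Z|\le(10K^2/c)^r(4R)^{d-r}.
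$$

On the other hand, $Z$ has eigenvalues $\tau(e^{-s\pm i\omega_n}-1)$ for $n\in J$. Each has modulus at least $\tau\sin\omega_n\ge\theta_n/(400p)$. Taking logarithms in the two estimates yields

$$
2\sum_{n\in J}\ln\theta_n\le(d-r)\ln\Lambda+O(d\ln p).
$$

By (4), $d\ln p\le16\Lambda$. This proves (3), and hence the upper bound.

### B.6 Closed Forms

The numbers $\ln\theta_n$ have spacing $1/N$ and run from $\ln(M/B)+1/N$ to $\ln M\ge\ln\Lambda$. Since $\psi$ is monotone with values in $[0,1]$,

$$
2\sum_n\psi(\theta_n)=2N\int_{\ln(M/B)}^\infty\psi(e^u)\,du+O(1).
$$

For $M\le B$, the integral equals $\ln(B/M)+\frac12\ln\Lambda$, so the right side is $\Delta(\sqrt\Lambda)+O(1)$. For $B\le M\le\Lambda B$, the integral equals $\ln^2(\Lambda B/M)/(2\ln\Lambda)$. These are the two cases of Theorem 2. ∎
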